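\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\wk}[1]{\mathbf{w}^{(#1)}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{The Price of a Missing Mirror:\\
Exact Oracle Complexity Relative to a Metric Tensor}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the exact minimax error, for every number of queries, of minimizing
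a function whose Hessian lies between $\lambda H$ and $\gamma H$ for a known
metric tensor $H$. Let $\kappa=\gamma/\lambda$. When $H$ is the Hessian of a
potential, Mirror Descent converges at the linear rate $1-1/\kappa$. We show that
over general metric tensors the optimal rate is exactly
$1-1/(\kappa^2-\kappa+1)$, even for randomized methods that see all derivatives.
Without strong convexity, no number of queries improves on the first one. The
optimal method is classical Mirror Descent with a moving potential. Mirrorless
Mirror Descent, in contrast, can stall for arbitrarily long already in the plane.
\end{abstract}

\section{Introduction}

Mirror Descent \citep{ny83} has a guarantee that refers to no norm. If the
Hessian of the objective is within a factor $\kappa$ of the Hessian of the
potential, then about $\kappa\log(1/\epsilon)$ gradients suffice, however far
from Euclidean the two Hessians are \citep{bbt17,lfn18}. The hypothesis involves
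the potential only through its Hessian, so it makes sense for any metric tensor.

\citet{gws21} showed that the algorithm also makes sense for any metric tensor.
They suggested their Mirrorless Mirror Descent as a way to study first-order
oracle optimization in general geometries, with computation on the known geometry
regarded as free. Their convergence theorem, however, goes through the Euclidean
norm. If $\alpha I\preceq H\preceq\beta I$ and the objective has Euclidean
condition number $\kappa_2$, it gives a factor
$\exp(-K\alpha^2/(\kappa_2\beta^2))$ after $K$ steps. Can this be improved to the
norm-free guarantee of Mirror Descent, for their method or for any other?

In this paper we show that it cannot, and we find the best guarantee that can be
had, including its constant (Theorem~\ref{thm:main}). Giving up the potential
turns the condition number $\kappa$ into $\kappa^2-\kappa+1$. The upper bound
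comes from a new variant of Mirror Descent (Section~\ref{sec:upper}). The lower
bound, which is the main part of the work, comes from a metric tensor on the
leaves of a forest (Section~\ref{sec:lower}). It also shows that the loss grows
linearly with the distance from $H$ to the Hessian maps. Finally, we show that
the mirrorless updates themselves have no norm-free guarantee, however close
$\kappa$ is to one (Section~\ref{sec:stall}).

\subsection{Background: Mirror Descent With and Without a Potential}

For a differentiable $\psi$, write
$D_\psi(\bu,\w)=\psi(\bu)-\psi(\w)-\ip{\nabla\psi(\w)}{\bu-\w}$. Mirror Descent
on $F:\R^d\to\R$ with a strictly convex potential $\psi$ is
\begin{equation}\label{eq:md}\tag{MD}
\wk{k+1}=\argmin_{\w}\ \eta\ip{\nabla F(\wk k)}{\w}+D_\psi(\w,\wk k).
\end{equation}
Suppose that $\lambda\nabla^2\psi\preceq\nabla^2F\preceq\gamma\nabla^2\psi$ with
$0<\lambda<\gamma$, and that $F$ attains its minimum $F^*$ at $\w^*$. For
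$\eta=1/\gamma$ and $\kappa=\gamma/\lambda$, \citet[Theorem 3.1]{lfn18} prove
\begin{equation}\label{eq:lfn}
F(\wk K)-F^*\le
\frac{\lambda D_\psi(\w^*,\wk0)}{\big(1+\frac1{\kappa-1}\big)^K-1}.
\end{equation}
For $\lambda=0$ their bound is the limiting one, $\gamma D_\psi(\w^*,\wk0)/K$.

A \emph{metric tensor} is a smooth map $H$ from $\R^d$ to the positive definite
matrices. Throughout, smooth means $C^\infty$. It is a \emph{Hessian map} if
$H=\nabla^2\psi$ for some $\psi$. A step of Mirrorless Mirror Descent solves
\begin{equation}\label{eq:mmd}\tag{MMD}
H(\w(t))\,\dot\w(t)=-\nabla F(\wk k),\qquad \w(0)=\wk k,\qquad
\wk{k+1}=\w(\eta_k).
\end{equation}
For a Hessian map this is the same as \eqref{eq:md} \citep[Theorem 1]{gws21}.

\subsection{Background: Oracle Complexity Relative to a Metric}

We consider objectives that satisfy
\begin{equation}\label{eq:rel}
\lambda H(\w)\preceq\nabla^2F(\w)\preceq\gamma H(\w)\qquad\text{for all }\w\in\R^d.
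\end{equation}
To measure the distance to the optimum, we use the integral form of the Taylor
remainder:
\[
D_H(\bu,\w)=\int_0^1(1-s)\,(\bu-\w)^\top H\big(\w+s(\bu-\w)\big)(\bu-\w)\,ds .
\]
This equals $D_\psi$ when $H=\nabla^2\psi$, and \eqref{eq:rel} implies
$\lambda D_H\le D_F\le\gamma D_H$. Section~\ref{sec:other} discusses other
measures. Let $\cF(H,\lambda,\gamma)$ be the set of smooth $F$ that satisfy
\eqref{eq:rel} and have a unique minimizer $\w^*$, with $D_H(\w^*,0)\le1$. Being
convex with a unique minimizer, such an $F$ is coercive. Other initial points and
radii reduce to this case by a translation and a common rescaling of $F$ and $H$.

A \emph{$K$-query method} knows $\lambda$, $\gamma$ and the entire map $H$. It
may use randomness and unlimited computation. It chooses $K$ points adaptively,
receives the value and all derivatives of $F$ at each, and outputs any point
$\hat\w$. When the class is nonempty, the minimax error is
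\[
\cE_K(H,\lambda,\gamma)=\inf_{\text{methods}}\ \sup_{F\in\cF(H,\lambda,\gamma)}
\E\big[F(\hat\w)-F^*\big].
\]

\section{The Exact Complexity}

For $\kappa>1$ and $\rho\ge1$, define
\[
e_K(\kappa,\rho)=\left[\frac{\kappa}{\kappa-1}
\Big(1+\frac1{\rho(\kappa-1)}\Big)^{K-1}-1\right]^{-1}.
\]
In this notation, \eqref{eq:lfn} says that $\cE_K\le\lambda e_K(\kappa,1)$ for
every Hessian map. For general metric tensors the second argument becomes
$\kappa$.

\begin{theorem}\label{thm:main}
Let $K\ge1$, $0<\lambda<\gamma$ and $\kappa=\gamma/\lambda$. With suprema over
all dimensions and all metric tensors whose class is nonempty,
\[
\sup_H\ \cE_K(H,\lambda,\gamma)=\lambda\,e_K(\kappa,\kappa)
\qquad\text{and}\qquad
\sup_H\ \cE_K(H,0,\gamma)=\gamma .
\]
Both upper bounds are achieved by deterministic methods that use only gradients.
\end{theorem}

\begin{proof}
The first identity combines Theorem~\ref{thm:upper} with the case $\rho=\kappa$
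of Theorem~\ref{thm:lower}, both below.

For the second, note that
$\cF(H,\gamma/\kappa,\gamma)\subseteq\cF(H,0,\gamma)$ and that
$e_K(\kappa,\kappa)/\kappa\to1$ as $\kappa\to\infty$ with $K$ fixed. This gives
the lower bound. For the upper bound, let $\hat\w$ minimize
$\ip{\nabla F(0)}{\w}+\gamma D_H(\w,0)$. This function is continuous and at least
$F(\w)-F(0)$, so it has a minimizer, and
$F(\hat\w)\le F(0)+\ip{\nabla F(0)}{\w^*}+\gamma D_H(\w^*,0)\le F^*+\gamma$.
\end{proof}

Since $(1+\frac1{\kappa(\kappa-1)})^{-1}=1-\frac1{\kappa^2-\kappa+1}$, this is
the rate stated in the abstract. For $\lambda=0$, the $\gamma/K$ rate of Mirror
Descent disappears entirely.

\subsection{Mirror Descent With a Moving Potential}\label{sec:upper}

Any function satisfying \eqref{eq:rel} can serve as a potential, and any other
such function has condition number at most $\kappa^2$ relative to it. So
\eqref{eq:lfn} already gives the rate $1-1/\kappa^2$. To reach the optimum, we
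mix into the potential, at every step, the admissible function that curves the
most along that step.

Divide $F$ by $\lambda$, so that $\lambda=1$ and $\gamma=\kappa$. Consider the
smooth $\phi$ with $H\preceq\nabla^2\phi\preceq\kappa H$, $\phi(0)=0$ and
$\nabla\phi(0)=0$. Let $\cP$ be their closure under locally uniform convergence
of values and gradients. The set $\cP$ depends only on $H$ and $\kappa$. It is
convex, and it is compact by the Arzel\`a--Ascoli theorem. It contains $F$ up to
an affine term, and every $\phi\in\cP$ satisfies $D_H\le D_\phi\le\kappa D_H$.

Let $\mu_0=1$, let $\mu_k=1/\kappa$ for $k\ge1$, and put
$L_k=\kappa(1-\mu_k)+\mu_k$. Start from $\wk0=0$ and any $\psi_0\in\cP$. At step
$k$, define
\[
\Gamma_k(\w,\phi)=\ip{\nabla F(\wk k)}{\w-\wk k}
+\kappa(1-\mu_k)D_{\psi_k}(\w,\wk k)+\mu_kD_\phi(\w,\wk k).
\]
Take a saddle point $(\wk{k+1},\phi_k)$ of
$\min_{\w}\max_{\phi\in\cP}\Gamma_k$, and set
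\begin{equation}\label{eq:moving}
\psi_{k+1}=\big(\kappa(1-\mu_k)\psi_k+\mu_k\phi_k\big)/L_k\ \in\cP .
\end{equation}
Thus $\wk{k+1}$ is an ordinary step of \eqref{eq:md} with potential $\psi_{k+1}$
and stepsize $1/L_k$. Like \eqref{eq:mmd}, the method needs one gradient per
step. We make no claim about the cost of computing the saddle point.

\begin{theorem}\label{thm:upper}
For every $F\in\cF(H,1,\kappa)$ the saddle points exist, and
$F(\wk K)-F^*\le e_K(\kappa,\kappa)$ for all $K\ge1$.
\end{theorem}

\begin{proof}
Let $U(\w)=\max_{\phi\in\cP}\Gamma_k(\w,\phi)$. We have
$\kappa D_{\psi_k}\ge D_F$ and $\max_\phi D_\phi\ge D_F$, so
\begin{equation}\label{eq:major}
U(\w)\ge F(\w)-F(\wk k).
\end{equation}
Hence $U$ is finite, convex and coercive, and has a minimizer. The function
$\Gamma_k$ is continuous and convex in $\w$, and continuous and affine in $\phi$,
which ranges over a compact convex set. Under these conditions the minimax
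theorem of \citet{sion58} gives $\min U=\max_\phi\inf_\w\Gamma_k$. So a saddle
point exists. Since $U(\wk{k+1})\le U(\wk k)=0$, \eqref{eq:major} shows that
$\epsilon_k=F(\wk k)-F^*$ is nonincreasing.

The function $\Gamma_k(\cdot,\phi_k)$ is $L_k\psi_{k+1}$ plus an affine term, and
it is minimized at $\wk{k+1}$. With $\Phi_k=D_{\psi_k}(\w^*,\wk k)$, this gives
\[
\Gamma_k(\w^*,\phi_k)=U(\wk{k+1})+L_k\Phi_{k+1}
\ge\epsilon_{k+1}-\epsilon_k+L_k\Phi_{k+1}.
\]
On the left we substitute
$\ip{\nabla F(\wk k)}{\w^*-\wk k}=-\epsilon_k-D_F(\w^*,\wk k)$, and use
$D_F\ge D_H$ and $D_{\phi_k}\le\kappa D_H$. The result is
\[
\epsilon_{k+1}+L_k\Phi_{k+1}\le\kappa(1-\mu_k)\Phi_k
+(\kappa\mu_k-1)D_H(\w^*,\wk k).
\]
Put $\epsilon=\epsilon_K$. The cases $k=0$ and $1\le k<K$ yield, respectively,
\[
\Phi_1+\kappa\epsilon\le(\kappa-1)(1+\epsilon),\qquad
\Big(1+\frac1{\kappa(\kappa-1)}\Big)(\Phi_{k+1}+\kappa\epsilon)
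\le\Phi_k+\kappa\epsilon .
\]
As $\Phi_K\ge0$, we get
$\kappa\epsilon(1+\frac1{\kappa(\kappa-1)})^{K-1}\le(\kappa-1)(1+\epsilon)$,
which rearranges to the claim.
\end{proof}

\subsection{How Much Does an Approximate Potential Help?}

Say that $H$ is \emph{$\rho$-Hessian} if $H\preceq\nabla^2\psi\preceq\rho H$ for
some smooth $\psi$. Hessian maps are $1$-Hessian. Every metric tensor that admits
an objective satisfying \eqref{eq:rel} is $\kappa$-Hessian. Our lower bound
covers the range in between.

\begin{theorem}\label{thm:lower}
Let $K\ge1$, $1<\rho\le\kappa=\gamma/\lambda$ and $\epsilon>0$. There are a
dimension $d$ and a $\rho$-Hessian metric tensor $H$ on $\R^d$, with eigenvalues
bounded above and away from zero, such that
\[
\cE_K(H,\lambda,\gamma)\ge(1-\epsilon)\,\lambda\,e_K(\kappa,\rho).
\]
\end{theorem}

The proof is in Section~\ref{sec:lower}. The theorem says that no method has a
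rate better than $1-1/(\rho\kappa-\rho+1)$ on all $\rho$-Hessian metrics. Running
\eqref{eq:md} with the approximate potential gives $1-1/(\rho\kappa)$, by
\eqref{eq:lfn}. So for large $\kappa$, almost nothing is lost in the worst case
by replacing $H$ with the nearest Hessian map.

\subsection{Contrast With Prior Lower Bounds}

The closest results concern Hessian maps with $\lambda=0$. \citet{dtab22} prove a
lower bound of $\gamma D_\psi(\w^*,\wk0)/(2K+1)$ for methods that obey a span
condition and access the potential through an oracle. \citet{ao26} prove a lower
bound of $\gamma/(4(K+1))$ for all deterministic first-order methods when the
potential is the entropy on the simplex. These results rule out acceleration, and
they need much smaller dimensions than ours. But no example with a potential can
exceed \eqref{eq:lfn}. Theorem~\ref{thm:lower} does exceed it, by a factor of
about $\rho$ in the number of queries.

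Other work studies particular algorithms in the absence of a potential.
\citet{vb26} analyze mirror prox relative to an operator that need not be a
gradient. They also define a divergence by integrating along a segment, and their
guarantees carry additive errors given by loop integrals. \citet{bkppv26} show
that online gradient descent on hidden-convex losses can have linear regret when
the induced metric is not a Hessian map. Our obstruction applies to every method,
and to a fixed objective.

Lower bounds for geodesically convex optimization \citep{cb22,cb23} concern the
covariant Hessian and are driven by curvature. Condition \eqref{eq:rel} uses the
ordinary Hessian, so it depends on the chart, as \eqref{eq:mmd} does.

Two ingredients of our proof are borrowed. Potentials built from entropies of
subtree masses are used for metrical task systems \citep{bcll19,cl19}. Hiding a
random object that each query uncovers only in part is the standard approach to
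randomized lower bounds \citep{ny83,ws16}.

\section{A Hard Metric Tensor}\label{sec:lower}

A point will be a distribution of mass over the leaves of a forest, and the
objective will hide one leaf. Compared with a reference potential, the objective
curves $\kappa$ times more at nodes that branch off the path to that leaf, and up
to $\rho$ times less on the path itself. These two factors multiply in the
complexity. The key step, Lemma~\ref{lem:sandwich}, is that a single metric
tensor is nevertheless within a factor $\kappa$ of all these objectives.

\subsection{The Construction}

We may assume $\lambda=1$. Put $\sigma=1/\rho$, fix
$0<c\le\min\{1,\sigma(\kappa-1)/2\}$, and let
\[
p=\frac{c^2}{32},\qquad r=\frac{\sigma+c}{\kappa-1-c},\qquad q=1+r+c,\qquad
\nu=q^{-(K-1)},\qquad\Delta=(\kappa-1-c)\nu .
\]
We will send an integer $n$ to infinity, and afterwards $c$ to zero. Asymptotic
notation refers to $n\to\infty$, and is uniform over points and hidden leaves.
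Define
\[
j_k=n-\lfloor nq^{-(k-1)}\rfloor\quad(1\le k\le K),\qquad
N=j_K+\lceil\sqrt n\,\rceil,\qquad
\tau_j=2^{-r(n-j)},\qquad t_j=2^{-\sqrt n}\tau_j .
\]
Then $j_1=0$ and $(n-N)/n\to\nu$. Both $\tau_j$ and $t_j$ increase with $j$.

Take $\lceil n/t_0\rceil$ complete binary trees, with roots at level $0$ and
leaves at level $N$. The coordinates of $\R^d$ are indexed by all the leaves. For
a vector $\w$ and a node $v$, let $w_v$ be the sum of the coordinates of $\w$ in
the subtree of $v$. We first work on
\[
\Omega=\{\w:\text{all coordinates are positive and their sum is less than }1\}.
\]
For $0\le j\le N$ and $x\ge0$, let
\[
R_j(x)=x+\tau_j^{p}x^{1-p},\qquad
\chi_j(x)=\int_0^x\frac1p\ln\big(1+(y/\tau_j)^p\big)\,dy,
\qquad\text{so that }\chi_j''=1/R_j .
\]
With $\chi_{N+1}=0$, put
\[
A_j(x)=\chi_j(x)-\chi_{j+1}(x),\qquad B_j(x)=\chi_{j+1}(x)-2\chi_{j+1}(x/2).
\]
Whenever a node $v$ is under discussion, $j$ denotes its level. For
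$\w\in\Omega$ and an internal node $v$ with children $v',v''$, write $R=R_{j+1}$
and define
\[
a_v=\frac1{R_j(w_v)}-\frac1{R(w_v)},\qquad
b_v=\frac1{R(w_v)}-\frac1{2R(w_v/2)},\qquad
\hat b_v=\frac1{R(w_v)}-\frac1{R(w_{v'})+R(w_{v''})}.
\]
At a leaf, let $a_v=1/R_N(w_v)$ and $b_v=\hat b_v=0$. In all cases
$a_v=A_j''(w_v)$ and $b_v=B_j''(w_v)$. Since $R_j\le R$, and $R$ is concave with
$R(0)=0$,
\begin{equation}\label{eq:order}
a_v\ge0,\qquad0\le\hat b_v\le b_v,\qquad a_v+b_v\le1/R_j(w_v).
\end{equation}
In particular $\chi_j,A_j,B_j$ are convex on $[0,1]$. They have zero value and
slope at $0$, so they are nonnegative there.

For a leaf $\theta$, let $v_0,\dots,v_N=\theta$ be the path to it from its root,
and let $u_j$ be the sibling of $v_j$ for $1\le j\le N$. Define
\[
G_\theta(\w)=\sum_v\phi_{v,\theta}(w_v),\qquad
\phi_{v,\theta}=\begin{cases}
(1+c)A_j+(\sigma+c)B_j&\text{if }v=v_j,\\
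A_j+B_j+(\kappa-1)\chi_j&\text{if }v=u_j,\\
A_j+B_j&\text{otherwise.}\end{cases}
\]
The reference potential and the metric do not depend on $\theta$:
\[
\Psi(\w)=\sum_v(A_j+B_j)(w_v),\qquad
\z^\top H_0(\w)\z=\sum_vh_vz_v^2,\qquad
h_v=a_v+\sigma b_v+(1-\sigma)\hat b_v .
\]
The leaf terms make $H_0$ positive definite. By \eqref{eq:order},
$H_0\preceq\nabla^2\Psi\preceq\rho H_0$. The weights $a_v$ and $b_v$ come from
potentials, so only $\hat b_v$ can keep $H_0$ from being a Hessian map. It equals
$b_v$ when the mass at $v$ splits evenly, and tends to zero when all of the mass
goes to one child.

\subsection{One Metric Fits Every Path}

\begin{lemma}\label{lem:sandwich}
For every leaf $\theta$, we have $H_0\preceq\nabla^2G_\theta\preceq\kappa H_0$ on
$\Omega$.
\end{lemma}

\begin{proof}
Fix $\w\in\Omega$ and $\z\in\R^d$. Write $g_v=\phi_{v,\theta}''(w_v)$ and
$X_v=z_v^2/R_j(w_v)$, so that $\z^\top\nabla^2G_\theta\,\z=\sum_vg_vz_v^2$. We
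use the Cauchy--Schwarz inequality in the form
\begin{equation}\label{eq:cs}
\frac{(y_1+y_2)^2}{s_1+s_2}\le\frac{y_1^2}{s_1}+\frac{y_2^2}{s_2}
\qquad(s_1,s_2>0).
\end{equation}

\emph{Upper bound.} At an internal node, \eqref{eq:cs} gives
$X_v\le(a_v+\hat b_v)z_v^2+X_{v'}+X_{v''}$. At a leaf, $X_v=a_vz_v^2$. By
induction, $X_u$ is at most the sum of $(a_v+\hat b_v)z_v^2$ over the subtree of
$u$. Moreover, since $\kappa\sigma\ge1$,
\[
\kappa h_v-(a_v+b_v)=(\kappa-1)(a_v+\hat b_v)+(\kappa\sigma-1)(b_v-\hat b_v)
\ge(\kappa-1)(a_v+\hat b_v).
\]
Summed over the subtree of $u_j$ with weights $z_v^2$, this surplus covers the
extra term $(\kappa-1)X_{u_j}$. So that subtree contributes a nonnegative amount
to $\sum_v(\kappa h_v-g_v)z_v^2$. In trees that do not contain $\theta$, every
term is nonnegative. On the path, $g_v\le\kappa h_v$ because $1+c\le\kappa$ and
$\sigma+c\le\kappa\sigma$.

\emph{Lower bound.} Off the path, $g_v\ge h_v$. At a sibling $u=u_j$ we have the
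stronger bound $(g_u-h_u)z_u^2\ge(\kappa-1)X_u\ge2cX_u$. On the path,
$g_v-h_v\ge c(a_v+b_v)-\hat b_v$, and the leaf $\theta$ contributes $cX_\theta$.
We claim that for $v=v_j$, $v'=v_{j+1}$ and $v''=u_{j+1}$ with $j<N$,
\begin{equation}\label{eq:hardy}
\big(c(a_v+b_v)-\hat b_v\big)z_v^2+2cX_{v''}\ \ge\ cX_v-cX_{v'} .
\end{equation}
Summing over $j$ then gives $\sum_v(g_v-h_v)z_v^2\ge cX_{v_0}\ge0$, as required.

To prove \eqref{eq:hardy}, write $R=R_{j+1}$, $m=w_v$ and $x=w_{v''}/m$. We have
$X_v=(a_v+1/R(m))z_v^2$, and \eqref{eq:cs} gives
$X_{v'}+2X_{v''}\ge z_v^2/(R(w_{v'})+R(w_{v''})/2)$. So it is enough to show that
\[
J:=cR(m)b_v-R(m)\hat b_v-c+\frac{cR(m)}{R(w_{v'})+R(w_{v''})/2}\ \ge0 .
\]
Let $s=1-m/R(m)\in(0,1)$ and $\xi=x^{1-p}+(1-x)^{1-p}-1\ge0$. Then
\[
R(w_{v'})+R(w_{v''})=R(m)(1+s\xi),\qquad 2R(m/2)=R(m)\big(1+s(2^p-1)\big).
\]
Since $p/2\le2^p-1\le1$, it follows that $R(m)\hat b_v\le s\xi$ and
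$R(m)b_v\ge sp/4$. Concavity gives $R(w_{v''})\ge xR(m)$, so the last term of $J$
is at least $c/(1+s\xi-x/2)\ge c(1-s\xi+x/2)$. Using $c\le1$ and $s\le1$,
\[
J\ge s\Big(\frac{cp}4+\frac{cx}2-2\xi\Big).
\]
As a function of $p$, the quantity $\xi$ is convex and vanishes at $p=0$.
Comparing with $p=1/2$ gives $\xi\le2p(\sqrt x+\sqrt{1-x}-1)\le2p\sqrt x$.
Finally, $cp/4+cx/2\ge c\sqrt{px/2}=4p\sqrt x$, because $c^2=32p$. Hence $J\ge0$.
\end{proof}

\subsection{Only the Hidden Leaf Pays}

The value of $r$ is chosen so that mass costs the same wherever it leaves the
path. Let $Z=rn\ln2$, and let $\be_\theta$ be the coordinate vector of $\theta$.

\begin{lemma}\label{lem:values}
We have $G_\theta(\w)/Z\ge\kappa(w_{v_0}-w_\theta)-o(1)$ on $\Omega$, and
$G_\theta(\be_\theta)/Z=\kappa-\Delta+o(1)$.
\end{lemma}

\begin{proof}
For $j\le N$ we have
$0\le\chi_j'(y)-\ln(y/\tau_j)=\frac1p\ln(1+(\tau_j/y)^p)\le\frac1p(\tau_N/y)^p$.
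Integrating shows that, uniformly for $x\in[0,1]$,
\[
\chi_j(x)=r(n-j)x\ln2+x\ln x-x+O(\tau_N^p).
\]
The error is exponentially small in $n$. For $j<N$ it follows that
$A_j(x)=rx\ln2+O(\tau_N^p)$ and $B_j(x)=x\ln2+O(\tau_N^p)$. Since
$(1+c)r+\sigma+c=\kappa r$,
\[
\phi_{v_j,\theta}(x)=\kappa rx\ln2+O(\tau_N^p)\qquad(j<N).
\]
At $\be_\theta$ only the path contributes, so
$G_\theta(\be_\theta)/Z=\kappa N/n+(1+c)(n-N)/n+o(1)=\kappa-\Delta+o(1)$.

Now let $\w\in\Omega$ and $s_j=w_{u_j}$, so that
$\sum_{j=1}^Ns_j=w_{v_0}-w_\theta$. At an internal node, convexity of
$\chi_{j+1}$ gives
\[
(A_j+B_j)(w_v)\ge\chi_j(w_v)-\chi_{j+1}(w_{v'})-\chi_{j+1}(w_{v''}).
\]
At a leaf, $A_N+B_N=\chi_N$. By telescoping, the subtree of $u_j$ contributes at
least $\chi_j(s_j)+(\kappa-1)\chi_j(s_j)$ to $G_\theta$. We drop the nonnegative
contributions of the leaf $\theta$ and of the other trees, and obtain
\[
G_\theta(\w)\ge\kappa r\ln2\,\Big(\sum_{j=0}^{N-1}w_{v_j}
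+\sum_{j=1}^N(n-j)s_j\Big)+\kappa\sum_{j=1}^N(s_j\ln s_j-s_j)-o(1).
\]
Since $w_{v_j}\ge\sum_{i>j}s_i$, the expression in large parentheses is at least
$n\sum_js_j$. Since $s\ln s-s\ge-s\ln N-1/N$ for $s\ge0$, the last sum is at
least $-\ln N-1$. Dividing by $Z$ completes the proof.
\end{proof}

\subsection{Hiding the Path}

We next make a node reveal nothing when its mass is small. Let
$M=\kappa/(\kappa-1)$. Let $\zeta_j:\R\to[0,1]$ be smooth, equal to $1$ up to
$t_j$, and equal to $0$ from $2t_j$ on. Define $\tilde\phi_{v,\theta}$ and $S_j$
to have zero value and slope at $0$, and
\[
\tilde\phi_{v,\theta}''=(1-\zeta_j)\phi_{v,\theta}''+\kappa M\zeta_j/R_j,
\qquad S_j''=M\zeta_j/R_j .
\]
As $1/R_j$ is integrable at $0$, these functions are $C^1$ up to $0$. On
$[0,t_j]$, the function $\tilde\phi_{v,\theta}$ does not depend on $\theta$. By
\eqref{eq:order}, $0\le\phi_{v,\theta}''\le\kappa/R_j$. Together with
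$\kappa M-\kappa=M$, this gives
\begin{equation}\label{eq:mask}
S_j''\le\tilde\phi_{v,\theta}''-\phi_{v,\theta}''\le\kappa S_j''.
\end{equation}
Let $S(\w)=\sum_vS_j(w_v)$. We have
$0\le S_j(x)\le Mx\chi_j'(2t_j)\le(M/p)2^{p(1-\sqrt n)}x$. Each of the $N+1$
levels carries mass at most one, so $S=o(1)$ on $\overline\Omega$. Set
\[
f_\theta(\w)=\frac1Z\sum_v\tilde\phi_{v,\theta}(w_v)-\kappa w_{v_0},\qquad
H_1=\frac{H_0+\nabla^2S}Z,\qquad\Psi_1=\frac{\Psi+S}Z .
\]
By Lemma~\ref{lem:sandwich} and \eqref{eq:mask},
$H_1\preceq\nabla^2f_\theta\preceq\kappa H_1$ on $\Omega$. Also
$H_1\preceq\nabla^2\Psi_1\preceq\rho H_1$. Integrating \eqref{eq:mask} twice and
applying Lemma~\ref{lem:values},
\begin{equation}\label{eq:fvalues}
f_\theta(\w)\ge-\kappa w_\theta-o(1)\quad\text{on }\Omega,\qquad
f_\theta(\be_\theta)=-\Delta+o(1).
\end{equation}

The following lemma removes the constraint $\w\in\Omega$. It is proved in
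Appendix~\ref{app:ext}.

\begin{lemma}\label{lem:ext}
Let $C$ be a nonempty compact convex subset of an open set
$\Omega\subseteq\R^d$. Let $H_1$ be a metric tensor on $\Omega$, and let finitely
many smooth $f_i$ satisfy $H_1\preceq\nabla^2f_i\preceq\kappa_iH_1$ on $\Omega$,
with $\kappa_i>1$. There are a smooth $\omega$ with compact support in $\Omega$,
a smooth $Q$ on $\R^d$, and a metric tensor $H$ on $\R^d$ with eigenvalues
bounded above and away from zero, such that $F_i=\omega f_i+\sqrt{\kappa_i}\,Q$
satisfies:
\begin{enumerate}
\item[(i)] $H\preceq\nabla^2F_i\preceq\kappa_iH$ on $\R^d$;
\item[(ii)] $F_i=f_i$ and $\nabla F_i=\nabla f_i$ on $C$;
\item[(iii)] if $F_i(\w)<1$, then $\w\in\Omega$ and $F_i(\w)\ge f_i(\w)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The instances.} Each $f_\theta$ is $C^1$ on $\overline\Omega$, with
$f_\theta(0)=0$ and $\ip{\nabla f_\theta(0)}{\w}=-\kappa w_{v_0}$. Choose
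$\wk0\in\Omega$ so close to $0$ that $|f_\theta(\wk0)|\le1/n$ and
$\|\nabla f_\theta(\wk0)-\nabla f_\theta(0)\|_\infty\le1/n$ for all $\theta$.
Choose $\bu_\theta\in\Omega$ with
$f_\theta(\bu_\theta)\le f_\theta(\be_\theta)+1/n$. Let $C$ be the convex hull of
all these points. Apply Lemma~\ref{lem:ext} to the functions $f_\theta$, with
constant $\kappa$, and to $\Psi_1$, with constant $\rho$. We obtain a
$\rho$-Hessian metric $H$ and strongly convex objectives $F_\theta$ that satisfy
\eqref{eq:rel}.

By (ii) and \eqref{eq:fvalues}, $F_\theta^*\le-\Delta+o(1)$. By (iii), the
minimizer $\w_\theta^*$ lies in $\Omega$. Therefore
\begin{equation}\label{eq:inner}
\ip{\nabla F_\theta(\wk0)}{\wk0-\w_\theta^*}\le\kappa+o(1),
\end{equation}
and so
\begin{equation}\label{eq:radius}
D_H(\w_\theta^*,\wk0)\le D_{F_\theta}(\w_\theta^*,\wk0)\le\kappa-\Delta+o(1).
\end{equation}
Let $m_v(\w)=w_v$ for $\w\in\Omega$, and $m_v(\w)=0$ otherwise. By (iii) and
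\eqref{eq:fvalues},
\begin{equation}\label{eq:floor}
F_\theta(\w)\ge-\kappa\,m_\theta(\w)-o(1)\qquad\text{on all of }\R^d.
\end{equation}

\emph{What a query reveals.} Suppose that $\theta$ and $\theta'$ have a common
ancestor $v$ at level $j$, and that $m_v(\w)<t_j$. We claim that
$F_\theta=F_{\theta'}$ near $\w$. If $\w\notin\Omega$, both equal
$\sqrt\kappa\,Q$ near $\w$. If $\w\in\Omega$, their linear terms agree, and their
node functions can differ only at strict descendants of $v$. Near $\w$, a
descendant at level $i$ has mass below $t_j\le t_i$, and there its node function
does not depend on the hidden leaf. This proves the claim.

\emph{No method finds the leaf.} Draw $\theta$ uniformly. Fix a $K$-query method
and condition on its random seed. Consider a simulated run in which query $k$ is
answered according to $F_{\theta_k}$, where $\theta_k$ is the leftmost leaf below
$v_{j_k}$. Denote its queries by $\bar\w_1,\dots,\bar\w_K$ and its output by
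$\bar\w$. Call query $k$ \emph{lucky} if $m_{v_{j_k}}(\bar\w_k)\ge t_{j_k}$. If
no query is lucky, the claim and induction on $k$ show that the simulated run is
the true run on $F_\theta$.

The first query is independent of the root $v_0$. There are at least $n/t_0$
roots, so by Markov's inequality it is lucky with probability at most $1/n$. For
$k\ge2$, the point $\bar\w_k$ is a function of $v_{j_{k-1}}$. Given that node,
$v_{j_k}$ is uniform among $2^{j_k-j_{k-1}}$ nodes, whose total mass is at most
one. Furthermore,
\[
j_k-j_{k-1}-r(n-j_k)=(n-j_{k-1})-(1+r)(n-j_k)\ge cnq^{-(k-1)}-1\ge c\nu n-1 .
\]
So query $k$ is lucky with probability at most
$2^{-(j_k-j_{k-1})}/t_{j_k}\le2^{1+\sqrt n-c\nu n}=o(1)$. Likewise, $\bar\w$ is a
function of $v_{j_K}$, so $\E\,m_\theta(\bar\w)\le2^{-(N-j_K)}=o(1)$.

As $m_\theta\le1$, the true output satisfies $\E\,m_\theta(\hat\w)=o(1)$,
uniformly over methods and seeds. By \eqref{eq:floor}, for every method there is
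a leaf $\theta$ with
\begin{equation}\label{eq:noprogress}
\E F_\theta(\hat\w)\ge-o(1),\qquad\text{and hence}\qquad
\E F_\theta(\hat\w)-F_\theta^*\ge\Delta-o(1).
\end{equation}

\emph{Normalization.} Translate $\wk0$ to the origin. Divide $H$ and all the
$F_\theta$ by the right side of \eqref{eq:radius}, which can be taken independent
of $\theta$. The objectives now belong to $\cF(H,1,\kappa)$, and
\[
\cE_K(H,1,\kappa)\ge\frac\Delta{\kappa-\Delta}-o(1)
=\Big[\frac\kappa{\kappa-1-c}\,q^{K-1}-1\Big]^{-1}-o(1).
\]
As $c\to0$ we have $q\to1+\frac1{\rho(\kappa-1)}$, so the first term tends to
$e_K(\kappa,\rho)$. Choose $c$ small and then $n$ large.
\end{proof}

\subsection{Does the Measure of Distance Matter?}\label{sec:other}

One might prefer the Riemannian distance to $D_H$. Its square is at most the
energy of the straight segment. For the instances above, before normalization,
$H\preceq\nabla^2F_\theta$ bounds the energy of the segment from $\wk0$ to
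$\w_\theta^*$ by the left side of \eqref{eq:inner}. So if the minimizer is
required to lie within Riemannian distance one, the same proof gives the lower
bound
\[
(1-\epsilon)\,\lambda\Big(1-\frac1\kappa\Big)
\Big(1+\frac1{\rho(\kappa-1)}\Big)^{-(K-1)},
\]
which has the same rate.

The Euclidean theorem of \citet{gws21} compares instead with the initial
suboptimality. That form has no norm-free version. Since $F_\theta(\wk0)=o(1)$,
\eqref{eq:noprogress} shows that no method can guarantee to multiply the initial
suboptimality by a factor below one that depends only on $\kappa$ and $K$.

\section{Mirrorless Mirror Descent Can Stall}\label{sec:stall}

Theorem~\ref{thm:main} leaves open the possibility that \eqref{eq:mmd} converges
in about $\kappa^2\log(1/\epsilon)$ steps. In fact its error is not bounded by
any function of $\lambda$, $\gamma$ and $K$.

\begin{theorem}\label{thm:stall}
Let $0<\lambda<\gamma$, $0<\bar\eta<1/\lambda$, $K\ge1$ and $L>0$. There are a
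metric tensor $H$ on $\R^2$ and $F\in\cF(H,\lambda,\gamma)$ such that, for all
stepsizes $\eta_0,\dots,\eta_{K-1}\in[0,\bar\eta]$, the iterates of
\eqref{eq:mmd} from $\wk0=0$ satisfy $F(\wk k)-F^*\ge L$ for every $k\le K$.
\end{theorem}

\begin{proof}
By rescaling $F$ and the stepsizes, assume $\lambda=1$. Fix $h$ with
$\max\{\bar\eta,1/\kappa\}<h<1$, and fix $0<\delta<1/8$. For $\Lambda\ge1$,
choose a smooth $\varphi$ whose second derivative is positive everywhere and
constant for large $x$, with
\[
\varphi'(x)=\Lambda x-1\ \text{ for }x\le\delta/\Lambda,\qquad
\varphi'(1)=2\delta-1,\qquad\varphi'(1+\delta)=0 .
\]
Let $F(x,y)=\varphi(x)+y^2/2$, and start at $\wk0=(0,\delta)$. Then
\[
D_F(\w^*,\wk0)=\int_0^{1+\delta}(\varphi'(x)+1)\,dx+\delta^2/2\le4\delta,
\]
while $F-F^*\ge(1-2\delta)(1-\delta)\ge1/2$ wherever $x\le\delta/\Lambda$.

Put $y_{\min}=\delta(1-\bar\eta/h)^K$. Let $s$ be a bounded smooth function,
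independent of $\Lambda$, with $s(y)=-h/y$ for $y\ge y_{\min}/2$. Define
\[
H(x,y)=\begin{pmatrix}h\varphi''(x)&s(y)\sqrt{\varphi''(x)/\Lambda}\\
s(y)\sqrt{\varphi''(x)/\Lambda}&h\end{pmatrix}.
\]
The eigenvalues of $(\nabla^2F)^{-1/2}H(\nabla^2F)^{-1/2}$ are
$h\pm s(y)/\sqrt\Lambda$. For large $\Lambda$ they lie in $[1/\kappa,1]$, so
\eqref{eq:rel} holds.

Let $z=\Lambda x$. In the region $\{z<\delta,\ y>y_{\min}/2\}$, a step of
\eqref{eq:mmd} from $(z_k,y_k)$ solves
\[
\dot z-\frac{\dot y}y=\frac{1-z_k}h,\qquad
\dot y-\frac{\dot z}{\Lambda y}=-\frac{y_k}h .
\]
If we set $1/\Lambda=0$, the solution is
\[
y(t)=y_k(1-t/h),\qquad
z(t)=z_k(1-t/h)+t/h+\ln(1-t/h)\le z_k(1-t/h).
\]
Hence the limiting $K$-step trajectories, over all stepsizes in $[0,\bar\eta]^K$,
stay in a compact subset of $\{z\le0,\ y\ge y_{\min}\}$. On a compact
neighborhood of this set, and for $1/\Lambda$ near zero, $(\dot z,\dot y)$ is a
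smooth function of $(y,z_k,y_k,1/\Lambda)$. Applying Gr\"onwall's inequality to
each of the $K$ steps shows that the true trajectories are within $O(1/\Lambda)$
of the limiting ones, uniformly in the stepsizes. For large $\Lambda$ they
therefore keep $z<\delta$, and so $F-F^*\ge1/2$.

Finally, translate $\wk0$ to the origin and divide $F$ and $H$ by $4\delta$. This
preserves the dynamics, puts $F$ in $\cF(H,1,\kappa)$, and makes the error at
least $1/(8\delta)$. Take $\delta$ small.
\end{proof}

The allowed stepsizes include the standard choice $1/\gamma$. If $\kappa\ge2$,
every constant stepsize not covered by the theorem is at least $2/\gamma$, and
fails to converge for $H=1$ and $F(w)=\gamma(w-1)^2/2$. Classical Mirror Descent
can also be trapped for a long time, but only from a start with large Bregman
divergence to the optimum \citep{cls24}. Here the divergence is at most one, and
the trap comes from the off-diagonal entry of $H$.

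\section{Summary}

A potential is not needed to define Mirror Descent, but it is needed for the
norm-free guarantee. Relative to a general metric tensor, the best achievable
condition number is exactly $\kappa^2-\kappa+1$, and the convex case admits no
dimension-free rate. The optimal method works by building a potential, while
following the metric directly can stall. Our hard instances have very large
dimension, which we have not tried to reduce. We do not know whether order
$\kappa^2$ queries are already necessary in dimension polynomial in $\kappa$.

\appendix
\section*{Appendix}

\section{Extension to the Whole Space}\label{app:ext}

\begin{proof}[Proof of Lemma~\ref{lem:ext}]
Choose an open set $V\supset C$ with compact closure in $\Omega$. Choose a smooth
$\omega:\R^d\to[0,1]$ that equals $1$ on $V$ and has compact support in $\Omega$.
Products with $\omega$ are extended by zero.

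A compact convex set is the intersection of the closed balls that contain it. By
compactness, finitely many such balls, with centers $\z_l$ and radii $s_l$, have
their intersection inside $V$. The function
$\max_l(\|\w-\z_l\|^2-s_l^2)$ is continuous, coercive, and positive on the closed
set $\R^d\setminus V$. So it is at least some $\delta>0$ there.

Let $\vartheta:\R\to\R$ be smooth and convex, zero on $(-\infty,0]$, with
positive derivative on $(0,\infty)$, and affine on $[1,\infty)$. For $T>0$, put
\[
Q(\w)=T\sum_l\vartheta\big(\|\w-\z_l\|^2-s_l^2\big),\qquad
H=\omega H_1+\nabla^2Q .
\]
The function $Q$ is nonnegative and convex, and its Hessian is bounded. It
vanishes on $C$ together with its gradient, which gives (ii). Outside $V$,
\[
Q\ge T\vartheta(\delta),\qquad\nabla^2Q\succeq2T\vartheta'(\delta)I .
\]
On $\overline V$ we have $H\succeq H_1$. Hence the eigenvalues of $H$ are bounded
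above and away from zero.

On $V$ we have $F_i=f_i+\sqrt{\kappa_i}\,Q$ and $H=H_1+\nabla^2Q$. So (i) holds
there, and $F_i\ge f_i$. For points outside $V$, note that $\omega f_i$,
$\nabla^2(\omega f_i)$ and $\omega H_1$ are bounded independently of $T$. Thus,
for a constant $T_0$ independent of $T$,
\[
\nabla^2F_i-H\succeq(\sqrt{\kappa_i}-1)\nabla^2Q-T_0I,\qquad
\kappa_iH-\nabla^2F_i\succeq(\kappa_i-\sqrt{\kappa_i})\nabla^2Q-T_0I,\qquad
F_i\ge Q-T_0 .
\]
For large $T$, these give (i) and $F_i\ge1$ outside $V$. This also proves (iii).
\end{proof}

\end{document}
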